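# LOW-DEGREE INVISIBILITY IN PLANTED MODEL RB: A COLLISION-COUNTING PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planted solution can change the satisfiability of a random constraint instance while leaving its low-degree statistics almost unchanged. For Model RB, a recent theorem shows that all polynomials of logarithmic degree are uninformative whenever the pairwise signal $\Lambda_2$ tends to zero. Its proof estimates high moments of an overlap variable through concentration and tail integration. We give a shorter, self-contained proof that uses no tail bounds. The low-degree norm is a sum of nonnegative terms, so it can be compared term by term with the full likelihood-ratio norm of a small noiseless instance. A birthday argument bounds that norm. The outcome is a finite inequality. For $n$ variables, domain size $q$, and arity $k$, the excess squared norm at degree $D$ lies between $\Lambda_2$ and $30\Lambda_2$ whenever $\Lambda_2\le 1/4$ and $2\le D\le k^{-1}\sqrt{n/(q-1)}$. This implies the original theorem in full, removes three of its hypotheses, and extends it to polynomially large degree.

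## 1 INTRODUCTION

Detecting a planted assignment means finding agreement among constraints that individually look random. The mechanism is easiest to see when every constraint allows exactly one tuple and so announces a value for each of its variables. If no variable occurs twice, planted and random announcements have the same law. If two constraints share a variable, planted announcements always agree on it, whereas random ones agree with probability $1/q$. All the evidence in this *noiseless* model therefore comes from repeated variables, which we call *collisions*.

Model RB (Xu & Li, 2000) and its planted version (Xu et al., 2007) allow many tuples per constraint. Anonymous (2026) computed the exact strength $\Lambda_2$ of the evidence carried by pairs of constraints. Their main result, Theorem 3.8, states that this quantity controls the projected likelihood ratio $L_{\le D}$ up to logarithmic degree: its squared norm tends to one if $\Lambda_2\to0$, and diverges for $D\ge2$ if $\Lambda_2\to\infty$.

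To our knowledge, theirs is the only previous proof. After an orthogonal expansion, it splits the overlap of two assignments into typical and exceptional values, linearizes a ratio of falling factorials, and integrates Bernstein's inequality to bound each moment. It then sums two error series and relates them to $\Lambda_2$ through hypergeometric asymptotics.

In this paper, we keep the expansion and replace everything after it. The table size and the number of constraints enter the expansion only through explicit weights on nonnegative coefficients. We may therefore change both parameters and compare the weights, which leads back to the noiseless example. This gives the following contributions.

- We use a single collision identity to evaluate the degree-one and degree-two terms and to bound the higher terms together.
- We prove $\Lambda_2\le\|L_{\le D}\|_2^2-1\le30\Lambda_2$ in an explicit finite range, with no exceptional event, integral, or asymptotic expansion.
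- We deduce the invisibility theorem and the local-global separation of Anonymous (2026), under weaker assumptions and for larger degrees.

## 2 Problem Setup and Preliminaries

### 2.1 Null and planted Model RB

We use the model of Anonymous (2026). Take integers $n\ge k\ge2$, $q\ge2$, $m\ge0$, and $1\le s<q^k$, and put

$$N:=q^k,\qquad \rho:=\frac sN,\qquad p_{\rm eff}:=1-\rho,\qquad \omega:=\frac{1-\rho}{\rho}.$$

An instance consists of $m$ constraints $(S_a,R_a)$. The *scope* $S_a$ is a $k$-subset of $[n]$, and the *table* $R_a$ is an $s$-subset of $[q]^k$. For $\sigma\in[q]^n$, the tuple $\sigma_S$ lists the values of $\sigma$ on $S$ in increasing order of the variables. The assignment $\sigma$ satisfies constraint $a$ if $\sigma_{S_a}\in R_a$.

**Definition 2.1 (Null and planted distributions).** Under $\mathbb P_0$, all scopes and tables are independent and uniform. Under $\mathbb P_1$, the scopes have the same law, and a hidden uniform $\sigma\in[q]^n$ is drawn independently of them. Given these, the tables are independent, with $R_a$ uniform among the tables containing $\sigma_{S_a}$. Only the scopes and tables are observed.

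### 2.2 Low-degree projection and pairwise signal

Let $\mathcal H_{\le D}$ be the space of polynomials of degree at most $D$ in the indicators $\mathbf 1\{z\in R_a\}$, with coefficients depending arbitrarily on the scopes. Let $L=\mathrm d\mathbb P_1/\mathrm d\mathbb P_0$, and let $L_{\le D}$ be its orthogonal projection onto $\mathcal H_{\le D}$ in $L^2(\mathbb P_0)$. This is the same as projecting separately for each choice of scopes.

Constants belong to $\mathcal H_{\le D}$, so $\mathbb E_0L_{\le D}=1$. Every $f\in\mathcal H_{\le D}$ with $\mathbb E_0f=0$ satisfies $\mathbb E_1f=\langle L_{\le D}-1,f\rangle$. Cauchy–Schwarz and its equality case give the standard identity

$$\max\big\{(\mathbb E_1f)^2:\ f\in\mathcal H_{\le D},\ \mathbb E_0f=0,\ \mathbb E_0f^2\le1\big\}=\|L_{\le D}\|_2^2-1.\tag{1}$$

**Definition 2.2 (Pairwise signal and collision scale).** Let $J$ be the size of the intersection of two independent uniform scopes. Set

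$$\theta:=\frac{\omega}{N-1},\qquad \Lambda_2:=\binom m2\theta^2\,\mathbb E[q^J-1],\qquad \ell:=\frac1k\sqrt{\frac n{q-1}}.\tag{2}$$

This $\Lambda_2$ is the quantity in Eqs. (10)–(11) of Anonymous (2026). The noiseless model $s=1$ has $\theta=1$.

## 3 Low-Degree Invisibility from Scope Collisions

The argument consists of two lemmas and one comparison, all proved in Appendix A. For independent uniform $\sigma,\tau\in[q]^n$, define

$$W:=N\cdot\Pr_S(\sigma_S=\tau_S),\qquad c_t:=\mathbb E_{\sigma,\tau}(W-1)^t,\tag{3}$$

where $\Pr_S$ is over one uniform scope with $\sigma,\tau$ fixed. The numbers $c_t$ depend on $n,k,q$, but not on $m$ or $s$.

### 3.1 The coefficients are nonnegative

**Lemma 3.1 (Nonnegative expansion).** Every $c_t$ is nonnegative, and for every integer $D\ge0$,

$$\|L_{\le D}\|_2^2=\sum_{t=0}^D\binom mt\theta^tc_t.\tag{4}$$

Here $\binom mt=0$ for $t>m$. Eq. (4) is Theorem 3.2 of Anonymous (2026) in different notation, and we reprove it.

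### 3.2 The noiseless model counts collisions

For a noiseless instance with $M$ constraints, the untruncated sum in Eq. (4) is $\sum_t\binom Mtc_t$. This sum has a direct combinatorial meaning.

**Lemma 3.2 (Collision bound).** For independent uniform scopes $S_1,\dots,S_M$, let $K_M:=kM-|S_1\cup\dots\cup S_M|$. Then

$$\sum_{t=0}^M\binom Mtc_t=\mathbb E\,q^{K_M}\le\exp\!\Big(\frac{M^2}{2\ell^2}\Big).\tag{5}$$

Moreover, $c_0=1$, $c_1=0$, and $c_2=\mathbb E[q^J-1]\ge\ell^{-2}$.

### 3.3 The pairwise signal controls higher degrees

The bound in Eq. (5) is at most $e^2$ for $M=\lfloor2\ell\rfloor$. Comparing the weights $\binom mt\theta^t$ with $\binom Mt$ gives the central inequality.

**Theorem 3.3 (Finite low-degree bound).** We have $\|L_{\le D}\|_2^2=1$ for $D\in\{0,1\}$. For $D\ge2$, we have $\|L_{\le D}\|_2^2\ge1+\Lambda_2$, with equality at $D=2$. If $\Lambda_2\le1/4$ and $D\le\ell$, then

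$$\|L_{\le D}\|_2^2\le1+30\Lambda_2.\tag{6}$$

By Eq. (1), the case $D=2$ also identifies $\Lambda_2$ as the optimal squared signal-to-noise ratio of a quadratic statistic, which is Theorem 3.4 of Anonymous (2026).

### 3.4 Invisibility through logarithmic and polynomial degree

**Theorem 3.4 (Low-degree invisibility).** Fix $k\ge2$ and $0<\alpha<1$, and let $q\sim n^\alpha$. Let $m$ and $s$ be arbitrary admissible sequences. Suppose that $D\le C_D\log n$ for a fixed $C_D$, or more generally that $D\le\ell$ for all large $n$. Then

$$\Lambda_2\to0\quad\Longrightarrow\quad\|L_{\le D}\|_2^2=1+o(1).$$

For any sequence $D\ge2$,

$$\Lambda_2\to\infty\quad\Longrightarrow\quad\|L_{\le D}\|_2^2\to\infty.$$

Theorem 3.8 of Anonymous (2026) is the case $D\le C_D\log n$ with three further assumptions: $\alpha>1/k$, $p_{\rm eff}\to p\in(0,1)$, and $m\le n^{O(1)}$.

**Corollary 3.5 (Local-global separation).** Fix $k\ge2$, $1/(2k-1)<\alpha<1$, $p\in(0,1)$, and $r>r_{\rm cr}:=\alpha/[-\log(1-p)]$. Let $q\sim n^\alpha$, $m\sim rn\log n$, and $p_{\rm eff}\to p$. Then the satisfiability test has error $o(1)$, while $\|L_{\le D}\|_2^2=1+o(1)$ for every sequence $D\le\ell$. In particular, centered statistics of these degrees with unit null variance have mean $o(1)$ under $\mathbb P_1$.

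Since $1/(2k-1)<1/k$ and $\log n=o(\ell)$, this contains Corollary 3.9 of Anonymous (2026).

## 4 Conclusion

When $\Lambda_2$ is small, the low-degree expansion of planted Model RB is dominated term by term by that of a noiseless instance with about $2\ell$ constraints. Such an instance has too few collisions for its likelihood ratio to have a large norm. This comparison proves the invisibility theorem and shows that the excess squared norm stays within a constant factor of its pairwise part up to degree $\ell$. The results concern polynomial statistics of the complete instance, and we make no claim about general efficient algorithms or graph neural networks.

## REPRODUCIBILITY STATEMENT

Appendix A derives every result of Section 3 from the definitions in Section 2. No cited result is used as a step in a proof. Appendix B records the origin of the ideas.

## REFERENCES

Anonymous. Instance indistinguishability and the limits of graph learning: A local-global perspective. Submission to ICLR 2027, 2026.

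Matthew Brennan, Guy Bresler, Samuel B. Hopkins, Jerry Li, and Tselil Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In *Conference on Learning Theory*, 2021. arXiv:2009.06107.

Dmitriy Kunisky. Hypothesis testing with low-degree polynomials in the Morris class of exponential families, 2020. arXiv:2011.03693.

Dmitriy Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing, 2024a. arXiv:2403.07862.

Dmitriy Kunisky. Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models, 2024b. arXiv:2412.21155.

Dmitriy Kunisky, Alexander S. Wein, and Afonso S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio, 2019. arXiv:1907.11636.

Ke Xu and Wei Li. Exact phase transitions in random constraint satisfaction problems. *Journal of Artificial Intelligence Research*, 12:93–103, 2000.

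Ke Xu, Frédéric Boussemart, Fred Hemery, and Christophe Lecoutre. Random constraint satisfaction: Easy generation of hard (satisfiable) instances. *Artificial Intelligence*, 171(8–9):514–534, 2007.

## Appendix

## A Technical Proofs and Derivations

### A.1 The nonnegative expansion

**Lemma A.1 (restatement of Lemma 3.1).** Every $c_t$ is nonnegative, and $\|L_{\le D}\|_2^2=\sum_{t=0}^D\binom mt\theta^tc_t$.

*Proof.* For $x\in[q]^k$, put $g_x(R):=\rho^{-1}\mathbf 1\{x\in R\}-1$. For a uniform table, $g_x$ has mean zero and variance $\omega$. Its covariances with the other $N-1$ functions $g_y$ are equal by symmetry. They sum to $-\omega$ because $\sum_yg_y=0$. Hence

$$\mathbb E_R[g_x(R)g_y(R)]=\theta\big(N\mathbf 1\{x=y\}-1\big).\tag{A.1}$$

Conditioning a uniform table to contain $x$ multiplies its mass function by $1+g_x$. Therefore

$$L=\mathbb E_\sigma\prod_{a=1}^m\big(1+g_{\sigma_{S_a}}(R_a)\big)=\sum_{A\subseteq[m]}L_A,\qquad L_A:=\mathbb E_\sigma\prod_{a\in A}g_{\sigma_{S_a}}(R_a).$$

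Given the scopes, $L_A$ is a polynomial of degree at most $|A|$ in the tables indexed by $A$, and its average over any one of these tables is zero. It is thus orthogonal to every function that ignores one of them. So the $L_A$ are pairwise orthogonal, and those with $|A|>D$ are orthogonal to every monomial of degree at most $D$. This gives

$$\|L_{\le D}\|_2^2=\sum_{|A|\le D}\|L_A\|_2^2.$$

Write $L_A^2$ as an average over two independent assignments $\sigma,\tau$. The constraints are independent under $\mathbb P_0$, so Eq. (A.1) yields

$$\|L_A\|_2^2=\mathbb E_{\sigma,\tau}\prod_{a\in A}\mathbb E_{S_a}\Big[\theta\big(N\mathbf 1\{\sigma_{S_a}=\tau_{S_a}\}-1\big)\Big]=\theta^{|A|}c_{|A|}.\tag{A.2}$$

Summing over $A$ proves the expansion. Since $\theta>0$ and $c_t$ does not depend on $m$, Eq. (A.2) with $m=|A|=t$ shows that $c_t\ge0$ for every $t$. □

### A.2 The collision bound

**Lemma A.2 (restatement of Lemma 3.2).** We have $\sum_{t=0}^M\binom Mtc_t=\mathbb Eq^{K_M}\le e^{M^2/(2\ell^2)}$. Moreover, $c_0=1$, $c_1=0$, and $c_2=\mathbb E[q^J-1]\ge\ell^{-2}$.

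*Proof.* Two uniform assignments agree on a given set $U$ with probability $q^{-|U|}$. The binomial theorem therefore gives

$$\sum_{t=0}^M\binom Mtc_t=\mathbb EW^M=q^{kM}\Pr\big(\sigma\text{ and }\tau\text{ agree on }S_1\cup\dots\cup S_M\big)=\mathbb Eq^{K_M}.$$

Reveal the scopes in turn, drawing the $k$ entries of each without replacement. Then $K_M$ counts the draws that repeat an earlier variable. Suppose the first $j$ draws contain $u\le j$ distinct variables, of which $i$ have already been drawn for the current scope. The next draw is a repeat with conditional probability

$$\frac{u-i}{n-i}\le\frac un\le\frac jn.$$

Each repeat contributes a factor $q$ to $q^{K_M}$. Successive conditioning gives

$$\mathbb Eq^{K_M}\le\prod_{j=0}^{kM-1}\Big(1+\frac{(q-1)j}n\Big)\le\exp\!\Big(\frac{(q-1)k^2M^2}{2n}\Big)=e^{M^2/(2\ell^2)}.$$

Finally, $c_0=1$, $K_1=0$, and $K_2=J$. The identity at $M=1$ and $M=2$ thus gives $c_1=0$ and

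$$c_2=\mathbb E[q^J-1]\ge(q-1)\,\mathbb EJ=\frac{(q-1)k^2}n=\ell^{-2}.\qquad\square$$

### A.3 Comparison of the weights

**Theorem A.3 (restatement of Theorem 3.3).** The excess $\|L_{\le D}\|_2^2-1$ is zero for $D\le1$, equals $\Lambda_2$ for $D=2$, and is at least $\Lambda_2$ for $D\ge2$. It is at most $30\Lambda_2$ if $\Lambda_2\le1/4$ and $D\le\ell$.

*Proof.* By the two lemmas,

$$\|L_{\le D}\|_2^2-1=\sum_{t=2}^D\binom mt\theta^tc_t,$$

where every term is nonnegative and the term $t=2$ is $\Lambda_2$. Only the upper bound remains. We may assume $m,D\ge2$, since otherwise the sum vanishes.

From $\binom m2\ge m^2/4$ and $c_2\ge\ell^{-2}$, we obtain $m\theta\le\ell\sqrt{4\Lambda_2}$. Take $M=\lfloor2\ell\rfloor$. For $2\le t\le D$, each of the factors $M,M-1,\dots,M-t+1$ exceeds $2\ell-D\ge\ell$. Since $4\Lambda_2\le1$,

$$\binom mt\theta^t\le\frac{(m\theta)^t}{t!}\le4\Lambda_2\,\frac{\ell^t}{t!}\le4\Lambda_2\binom Mt.$$

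Multiply by $c_t\ge0$, sum over $t$, and apply Lemma A.2:

$$\|L_{\le D}\|_2^2-1\le4\Lambda_2\sum_{t=0}^M\binom Mtc_t\le4e^2\Lambda_2\le30\Lambda_2.\qquad\square$$

### A.4 Asymptotic consequences

*Proof of Theorem 3.4.* We have $\ell\sim n^{(1-\alpha)/2}/k$, so $C_D\log n\le\ell$ for all large $n$. If $\Lambda_2\to0$, Theorem A.3 eventually gives $1\le\|L_{\le D}\|_2^2\le1+30\Lambda_2$. If $D\ge2$, it gives $\|L_{\le D}\|_2^2\ge1+\Lambda_2$, which proves the second implication. □

*Proof of Corollary 3.5.* A planted instance is always satisfiable. Under $\mathbb P_0$, a union bound over assignments shows that the probability of satisfiability is at most

$$q^n\rho^m=\exp\big\{n\log n\,[\alpha+r\log(1-p)+o(1)]\big\}\to0.$$

Next, $\theta=O(q^{-k})$, and Lemma A.2 at $M=2$ gives $c_2\le e^{2/\ell^2}-1=O(q/n)$. Hence

$$\Lambda_2\le m^2\theta^2c_2=O\big(n^{1-\alpha(2k-1)}\log^2n\big)\to0.$$

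Theorem 3.4 and Eq. (1) give the remaining claims. □

## B Extended Related Work

**Planted Model RB.** The closest work is Anonymous (2026). The testing problem, the signal $\Lambda_2$, the exact results at degrees one and two, and the logarithmic-degree theorem are theirs. Appendix A.1 condenses their orthogonal expansion, and their overlap variable $\gamma_H$ equals our $\theta(W-1)$. The lower bound by orthogonality and the deduction of the separation corollary also follow their reasoning. The first-moment bound on satisfiability goes back to Xu & Li (2000).

The simplification lies in Appendices A.2 and A.3. These replace their moment estimate (Lemma C.12), their summation of typical and exceptional contributions (Theorem C.13), and the asymptotic evaluation of $\Lambda_2$ used in that summation. They also absorb the separate computations at degrees one and two.

**Overlap expansions and positivity.** Eq. (1) and the approach of bounding overlap moments through concentration are presented by Kunisky et al. (2019). Expansions of the form (4) hold for general conditionally independent observations (Brennan et al., 2021; Kunisky, 2024a, Theorems 3.5 and 4.4). The nonnegativity of overlap moments is also known. Kunisky (2024a, Lemma 4.5) proves it in general and uses it to bound a low-degree sum by a truncated exponential. Kunisky (2024b) treats categorical hidden labels, with general lower bounds stated for a fixed label set, whereas the domain of Model RB grows with $n$.

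**Comparison between testing problems.** Brennan et al. (2021, Claim 3.3 and Lemma 3.5) pass from a low-degree bound with many samples to a strong bound on an overlap moment. They also trade signal per sample against the number of samples (their Remark 1.9 and Section 7). These are the nearest precedents for Appendix A.3. Kunisky (2020, Theorem 2.4) compares low-degree norms across noise models, and the sequential estimate in Appendix A.2 is the classical birthday argument. What we add is the choice of noiseless Model RB with $\lfloor2\ell\rfloor$ constraints as the comparison problem, together with the collision identity that makes its full norm easy to bound.
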